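# On the critical order at which measured correlation functions recover the information of the lognormal field

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlation function hierarchy of a lognormal field is known to miss part of its Fisher information. That result weights the correlators by their ensemble covariance. It leaves open how much information the correlators measured in a survey contain when their exact, non-Gaussian likelihood is used. We answer this question for a noise-free homogeneous lognormal field on a periodic lattice of $M\to\infty$ cells, in any dimension. We assume that the log-density has a positive spectrum, and that its covariance $\xi$ and the parameter derivative of $\xi$ are absolutely summable. Let all correlators of order at most $N$ and spatial range at most a fixed $R$ be measured. There is a critical order

$$N_c=\exp\Big(\sigma_*\sqrt{\tfrac12\ln M}\Big),$$

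where $\sigma_*^2$ is the infimum of $\mathbf n^T\xi\,\mathbf n$ over non-zero multiindices. If $N\to\infty$ with $N\le N_c^{1-\epsilon}$, the exact information per cell converges to the ensemble value for the hierarchy. If $N\ge N_c^{1+\epsilon}$, the entire information of the field is recovered as $R\to\infty$ after $M\to\infty$. For $\xi\ge0$, the critical order is the square root of the highest density in the survey, to leading order in the logarithm. Anticorrelations can lower it to an arbitrarily small power of that density.

## 1. Introduction

The matter density field is usually analysed through its $N$-point correlation functions, and Fisher information measures what this compression costs. In the non-linear regime the standard test case is the lognormal field. Coles & Jones (1991) observed that it is not characterized by its moments. Building on Jarrett (1984), Carron (2011) computed the information in the complete moment series of one lognormal variable, and found a vanishing fraction of the total at large variance. For correlated fields on finitely many cells, Carron & Neyrinck (2012) constructed other fields with the same hierarchy. Carron & Szapudi (2017) showed that the hierarchy, enlarged by negative powers, has the information of a wrapped Gaussian field.

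In these works, the information in a set of correlators is obtained by weighting the derivatives of their means with their inverse ensemble covariance. This is appropriate for Gaussian estimators, and it governs the efficiency of the generalized method of moments (Carrasco & Florens 2014). Estimators of high order are, however, far from Gaussian. For $M$ independent lognormal variables, the sample moments stop following their expectations at orders proportional to $\sqrt{\ln M}$ (Ben Arous, Bogachev & Molchanov 2005; Angeletti, Bertin & Abry 2011). Beyond that point the ensemble covariance is set by peaks that the survey does not contain.

The ensemble formula is therefore only a lower bound on the information in the measured numbers. It does not say whether an analysis with their exact likelihood must lose anything. Leclercq & Heavens (2021) examined this numerically for the two-point function. Pietroni & Schmidt (2026) and Nikolac, Schmidt & Tucci (2026) compare correlators with field-level inference in perturbative models. Carron & Neyrinck (2012) remarked that cutting off the tail would restore completeness through correlators of high order, and a finite survey does supply a cutoff of sorts.

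In this paper we determine the exact information in the measured correlators of fixed range, for a correlated lognormal field satisfying assumption (1) below. There are two regimes. Up to a critical order, which exceeds every power of $\ln M$, the ensemble formula is asymptotically exact, and no non-linear processing of the correlators improves on it. Past that order, correlators of large enough range recover the missing information to any accuracy. The transition is sharp in $\ln N$. Its position is fixed by the shortest non-negative integer vector in the metric defined by the covariance of $\ln\rho$.

Section 2 sets up the problem and states the result. Section 3 treats orders above the critical one, by an explicit construction. Section 4, the main part of the work, treats orders below it. We conclude in section 5. The two lemmas used in section 4 are derived in the appendices.

## 2. Information in the measured correlators

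### 2.1 Basic properties of the field

The field lives on $(\mathbb Z/L\mathbb Z)^d$, which has $M=L^d$ cells. The log-density $Y=\ln\rho$ is Gaussian, with constant mean $\mu$ and covariance $\xi(x-x')$. The function $\xi$ is given on $\mathbb Z^d$, and summable functions on $\mathbb Z^d$ are carried to the periodic lattice by periodization. Both $\mu$ and $\xi\in\ell^1$ depend differentiably on a parameter. A dot denotes the derivative at the fiducial value, where we choose units such that $\mu=0$. We assume

$$\sum_r\big(|\xi(r)|+|\dot\xi(r)|\big)<\infty,\qquad P(k)=\sum_r\xi(r)e^{-ik\cdot r}>0\quad\text{for all }k.\tag{1}$$

Write $\lambda=\min P$, $\Lambda=\max P$ and $\sigma^2=\xi(0)$. By Wiener's lemma, the convolution kernels $J=\xi^{-1}$ and $Q=J\dot\xi J$ are summable. The score function and the total information per cell are

$$S=\frac{\dot\mu}{P(0)}\sum_xY_x+\frac12\big(Y^TQY-E\,Y^TQY\big),\qquad F=\lim_{M\to\infty}\frac{ES^2}{M}=\frac{\dot\mu^2}{P(0)}+\frac12\int\frac{\dot P^2}{P^2}\frac{d^dk}{(2\pi)^d}.\tag{2}$$

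We assume $F>0$. Throughout, $C$ denotes constants independent of $M$, and $\mathbf 1_x$ is the unit vector at the cell $x$.

For a function $f$ of the field, with translates $\tau_xf$, put

$$Z(f)=M^{-1/2}\sum_x(\tau_xf-Ef).$$

The Gaussian Poincaré inequality and the triangle inequality give

$$\|Z(f)\|_2\le\sqrt\Lambda\,\sum_x\|\partial f/\partial Y_x\|_2.\tag{3}$$

### 2.2 Ensemble information and exact information

A multiindex $\mathbf n$ is a finitely supported family of non-negative integers $n_x$. Its order is $|\mathbf n|=\sum_x n_x$, and its range is the diameter of its support in the maximum norm. With $\rho^{\mathbf n}=\prod_x\rho_x^{n_x}$, the associated measured correlator is $\sum_x\tau_x\rho^{\mathbf n}$.

Let $T$ be the vector of all measured correlators of order between $1$ and $N$ and range at most $R$, one for each translation class. The connected and binned correlation functions of these orders and ranges are functions of $T$.

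If $T$ has mean $m$ and covariance $\Sigma$, its *ensemble information* is

$$I^{\rm ens}_M(R,N)=\dot m^T\Sigma^{-1}\dot m .$$

This is the measure used by Carron (2011). It is the squared norm of the projection of $S$ on the affine functions of $T$. The ensemble information per cell of the whole hierarchy of range $R$ is

$$f_R=\lim_{N\to\infty}\lim_{M\to\infty}I^{\rm ens}_M(R,N)/M .$$

The limits exist, as we show in section 4.1.

The *exact information* is the Fisher information of the distribution of $T$. The score of a statistic is the conditional expectation of the full score (see Pollard 2011), so that

$$I_M(R,N)=E\big(E(S\mid T)^2\big),\qquad I^{\rm ens}_M\le I_M\le ES^2.\tag{4}$$

### 2.3 The critical order

Let $\sigma_{\mathbf n}^2=\mathbf n^T\xi\,\mathbf n$ be the variance of $\ln\rho^{\mathbf n}$ on the infinite lattice, and define

$$\sigma_*=\inf_{\mathbf n\ne0}\sigma_{\mathbf n},\qquad N_c=\exp\Big(\sigma_*\sqrt{\tfrac12\ln M}\Big).\tag{5}$$

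Note that $\lambda\le\sigma_*^2\le\sigma^2$.

**Theorem.** *Assume (1) and $F>0$. Fix $\epsilon>0$, and let $N$ depend on $M$.*

*(a) If $N\to\infty$ and $N\le N_c^{1-\epsilon}$, then for every fixed $R$,*

$$\lim_{M\to\infty}I_M(R,N)/M=f_R .$$

*Moreover, $\sup_Rf_R<F$.*

*(b) If $N\ge N_c^{1+\epsilon}$, then*

$$\lim_{R\to\infty}\ \liminf_{M\to\infty}\ I_M(R,N)/M=F .$$

If $\xi\ge0$ then $\sigma_*=\sigma$. The highest density in the survey obeys $\ln\rho_{\max}\sim\sigma\sqrt{2\ln M}$ in probability, so in this case $N_c=\rho_{\max}^{1/2+o(1)}$, whatever the correlation length. For independent cells, with a parameter entering the one-cell distribution only, $f_R$ reduces to the series of Carron (2011). The jump from $f_R$ to $F$ can then be almost all of the information.

In general the one-point distribution does not determine the critical order. Take $d=1$ and $\xi(r)=\sigma^2(-a)^{|r|}$, with $0<a<1$. The monomial $\rho_0\rho_1$ gives $\sigma_*^2\le2(1-a)\sigma^2$. For $a$ close to one, $N_c$ is an arbitrarily small power of $\rho_{\max}$.

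Some restriction on the range is needed in (a). The measured correlators of order three at *all* separations almost surely determine a periodic field up to translation (see Adler & Konheim 1962), and so perform no compression at all.

## 3. Above the critical order

We prove (b). Choose $\mathbf n\ne0$ and $\nu$ with $\sigma_{\mathbf n}<\nu<(1+\epsilon)\sigma_*$. Put $X_x=\tau_x\rho^{\mathbf n}$ and $W_x=\ln X_x$. We approximate the score in three steps.

First, $\sum_xW_x=|\mathbf n|\sum_xY_x$. For an even, finitely supported sequence $c$, set

$$S'=\frac{\dot\mu}{|\mathbf n|P(0)}Z(W_0)+\sum_rc_r\,Z(W_0W_r).$$

With hats denoting Fourier series,

$$E\big(S/\sqrt M-S'\big)^2\longrightarrow2\int\big(\tfrac12\hat Q-\hat c\,|\hat{\mathbf n}|^2\big)^2P^2\,\frac{d^dk}{(2\pi)^d}.$$

The trigonometric polynomial $\hat{\mathbf n}$ is non-zero almost everywhere. The functions $\hat c\,|\hat{\mathbf n}|^2$ are therefore dense among the even square-integrable functions, and the limit can be made as small as we wish. We fix such a $c$.

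Second, we replace each $W_x$ in $S'$ by $g(\sqrt{X_x})$, where $g$ is a finite sum of cosines. By (3) and Hölder's inequality, the error is small provided that $g(e^{W/2})-W$ and its $W$-derivative are small in $L^4$. To obtain such a $g$, first approximate $W$ by a smooth function of $W$ with compact support. Regard it as a function of $t=e^{W/2}$, extend it evenly and periodically with a long period, and truncate its Fourier series. Each operation makes an arbitrarily small error, since $\partial_W=\frac12t\,\partial_t$ and $t$ has all its moments.

Third, let $\ell=\exp(\nu\sqrt{2\ln M})$. A union bound shows that $\max_xX_x\le\ell$ with probability tending to one. Let $q$ be the Taylor polynomial of the entire function $X\mapsto g(\sqrt X)$, of degree $k=\lfloor N/(2|\mathbf n|)\rfloor$. Since $\sqrt\ell=o(k)$ and $\ln M=o(k)$, for large $M$ we have

$$\sup_{0\le X\le\ell}|q(X)-g(\sqrt X)|\le(C\sqrt\ell/k)^{2k}\le M^{-1}.$$

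The sums $\sum_xq(X_x)$ and $\sum_xq(X_x)q(X_{x+r})$ are affine in the measured correlators of order at most $N$. Their range is bounded in terms of $\mathbf n$ and $c$.

Thus for every $\delta>0$ there are a fixed $R$ and affine functions $\hat S$ of $T$ such that

$$\limsup_{M\to\infty}\ \Pr\big(|S/\sqrt M-\hat S|>\delta\big)\le\delta .$$

Being quadratic in $Y$, the variable $S/\sqrt M$ has bounded fourth moment. After clipping $\hat S$ at $\pm\delta^{-1/4}$, its mean squared distance to $S/\sqrt M$ is therefore at most $C\sqrt\delta+o(1)$. The conditional expectation does at least as well, and (b) follows from (4). ∎

For $\xi\ge0$ we can take $X=\rho$. Only the correlators $\sum_x\rho_x^i\rho_{x+r}^j$ of Szapudi & Szalay (1997) are then needed.

## 4. Below the critical order

Here we must control every function of $T$. We do so by computing how its expectation responds to a local change of the field. Below the critical order, this response is always that of a limit of polynomial observables.

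### 4.1 A Hilbert space of observables

For $y\in\ell^1=\ell^1(\mathbb Z^d;\mathbb C)$, define

$$e_y=\exp\big(y^TJY-\tfrac12y^TJy\big).$$

For real $y$ we have $E(e_yf(Y))=Ef(Y+y)$. The monomials belong to this family, since $e_{\xi\mathbf n}=\rho^{\mathbf n}/E\rho^{\mathbf n}$. A Gaussian integral gives, as $M\to\infty$,

$$E\big(Z(e_y)\overline{Z(e_{y'})}\big)\longrightarrow\langle e_y,e_{y'}\rangle:=\sum_{x\in\mathbb Z^d}(e^{w_x}-1),\qquad w_x=y^TJ\,\tau_x\overline{y'} .\tag{6}$$

Here $\sum_x|w_x|\le C|y|_1|y'|_1$. In particular, $\|Z(e_y)\|_2\le\exp(C|y|_1^2)$ for every $M$.

We call finite linear combinations of the $e_y$ *exponential sums*. Let $\mathcal H$ be their completion under (6), modulo null vectors. An element $u\in\mathcal H$ is determined by its *response* $y\mapsto\langle e_y,u\rangle$.

We need two further facts. The joint cumulant of four exponentials is a sum over connected graphs of products of summable factors $e^{w}-1$. The fourth cumulant of $Z(f)$ is therefore $O(1/M)$, and for a real exponential sum $f$,

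$$EZ(f)^4\to3\|f\|^4.\tag{7}$$

Next, $S/\sqrt M$ can be approximated in $L^2$, uniformly for large $M$, by variables $Z(f)$ with $f$ an exponential sum. Indeed, truncate $Q$, replace $Y_0$ and $Y_0Y_r$ by difference quotients of $e^{aY_0+a'Y_r}$, and use (3). The approximants form a Cauchy sequence in $\mathcal H$. Its limit $s$ satisfies

$$\|s\|^2=F,\qquad\|S/\sqrt M-Z(f)\|_2\to\|s-f\|\tag{8}$$

for every exponential sum $f$.

Let $\mathcal P_R$ be the closed span of the $e_{\xi\mathbf n}$ with $\mathbf n$ of range at most $R$, and let $\Pi_R$ be the projection on it. The response of $e_{\xi\mathbf n}$ is $\sum_x(e^{y\cdot\tau_x\mathbf n}-1)$. Different translation classes are thus linearly independent, and their limiting covariance matrices are invertible. With (8), this shows that $f_R$ exists and that

$$f_R=\|\Pi_Rs\|^2.\tag{9}$$

Every element of the closure of $\bigcup_R\mathcal P_R$ has a response with period $2\pi i$ in each $y_x$. This is the periodicity behind the constructions of Carron & Neyrinck (2012) and Carron & Szapudi (2017). By (2), the response of $s$ is $\dot\mu\sum_xy_x/P(0)+\frac12y^TQy$. This polynomial is not constant, so it is not periodic. Hence $s$ lies outside that closure, and $\sup_Rf_R<F$.

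### 4.2 Polynomials on the range of the survey

Let $B=\{-R,\dots,R\}^d$. Let $\xi_B$ be the infinite-lattice covariance matrix of these cells, and put $\|y\|_B^2=y^T\xi_B^{-1}y$. The local configurations that occur in the survey fill approximately the ellipsoid $\|\ln\rho\|_B\le\sqrt{2\ln M}$. The first lemma says that a polynomial of subcritical degree which is bounded on this set is also bounded at moderate *complex* densities. This is where $\sigma_*$ enters.

**Lemma 1.** *Let $0<\gamma<\sigma_*/2$. For all large $\beta$ the following holds. Let $g$ be a polynomial on $\mathbb C^B$ of degree at most $e^{\gamma\beta}$, with values in any finite-dimensional Hilbert space. If $|g(e^y)|\le1$ for all real $y$ with $\|y\|_B\le\beta$, then*

$$|g(z)|\le e\qquad\text{whenever }\max_x|z_x|\le\exp(\beta^{3/4}).$$

From now on, $g=\partial T/\partial\rho_0$. It is a vector polynomial in the cells of $B$, of degree less than $N$. Let $\mathcal V$ be the linear span of its real values. By translation invariance, any change of the field moves $T$ by an element of $\mathcal V$.

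The second lemma says that the rest of the survey blurs $T$ on a scale much larger than the effect of one cell, provided that the local configuration lies inside the ellipsoid.

**Lemma 2.** *Assume $N=M^{o(1)}$. Fix $0<\theta<1$, an integer $j\ge1$ and a finite set $A$ of cells. For large $M$ there are a Euclidean norm on $\mathcal V$, a $\sigma$-field $\mathcal G$ on an enlarged probability space, and an event $\Omega\in\mathcal G$ of probability at least $1-1/M$, with the following properties.*

*(i) The densities in $A$ are $\mathcal G$-measurable.*

*(ii) $|g(e^y)|\le M^{-\theta/3}$ for real $y$ with $\|y\|_B^2\le2(1-\theta)\ln M$.*

*(iii) Let $\psi$ be smooth with compact support and $|\psi|\le1$, and put $\Psi(v)=E(\psi(T+v)\mid\mathcal G)$. On $\Omega$, for all $i\le j$ and $v_1,\dots,v_i\in\mathcal V$,*

$$\sup|\partial_{v_1}\cdots\partial_{v_i}\Psi|\le|v_1|\cdots|v_i| .$$

### 4.3 The response of a function of the correlators

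Assume the hypothesis of (a). Let $\psi=\psi_M$ be any sequence of real functions as in Lemma 2, and put

$$G_M(y)=E\big(Z(e_y)\,\psi(T)\big).$$

These functions are entire on $\ell^1$ and bounded on balls, uniformly in $M$. They are therefore equi-Lipschitz on balls, and every subsequence has a further subsequence that converges pointwise. We work along such a subsequence. Since $\limsup|E(Z(f)\psi(T))|\le\|f\|$ for exponential sums $f$, the limit has the form

$$G(y)=\langle e_y,u\rangle,\qquad\|u\|\le1.$$

The function $G$ is entire, translation invariant and real for real $y$, and $G(0)=0$. Our aim is to show that $u\in\mathcal P_R$.

Let $y$ range over the real vectors supported in an arbitrary fixed finite set $A_0\ni0$, and let $A=A_0+B$. Put $b=(\ln M)^{1/4}$ and $\chi(Y)=\prod_{x\in A}\chi_0(Y_x)$. Here $\chi_0$ equals one on $[-b+1,b-1]$, vanishes outside $[-b,b]$ and is linear in between. Because $T$ is translation invariant,

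$$\tilde G_M(y):=E\big(Z(\chi(Y-y)e_y)\,\psi(T)\big)=\sqrt M\,E\Big(\chi(Y)\big\{\psi(T(e^y\rho))-E\psi(T)\big\}\Big).$$

Applying (3) to $\chi(Y-y)e_y$ and to $(1-\chi(Y-y))e_y$ gives

$$|\tilde G_M(y)|\le Ce^{C|y|_1^2},\qquad\tilde G_M(y)\to G(y)\quad\text{for each }y.\tag{10}$$

The increment $\Delta(y)=T(e^y\rho)-T(\rho)$ involves only the densities in $A$. Lemma 2 therefore gives, uniformly in $y$,

$$\tilde G_M(y)=\sqrt M\,E\Big(\chi\,1_\Omega\big\{\Psi(\Delta(y))-E\psi(T)\big\}\Big)+O(M^{-1/2}).\tag{11}$$

We use this formula twice.

**The response has range $R$.** Take $\theta=9/10$ and $j=2$. Let $x,x'\in A_0$ be more than $R$ apart, and fix real numbers $a,a'$. No monomial of $T$ contains both cells. Adding $a\mathbf 1_x$, $a'\mathbf 1_{x'}$ or both to $y$ therefore changes $\Delta(y)$ by vectors $v$, $v'$ and $v+v'$ respectively.

Each of $v,v'$ is an integral of $g$ along a segment. Where $\chi\ne0$, the log-densities on that segment are $O(b)$, so (ii) gives $|v|,|v'|\le M^{-3/10+o(1)}$. By (iii) and (11), the mixed second difference of $\tilde G_M$ is at most $M^{1/2-3/5+o(1)}$, which tends to zero. By analyticity and continuity, on all of $\ell^1$,

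$$\frac{\partial^2G}{\partial y_x\,\partial y_{x'}}=0\qquad\text{if }|x-x'|_\infty>R.\tag{12}$$

**The response is entire in each $e^{y_x}$.** Choose $\theta$ small and $\gamma<\sigma_*/2$ such that

$$N\le e^{\gamma\beta},\qquad\beta=\sqrt{2(1-\theta)\ln M}.$$

This is possible because $N\le N_c^{1-\epsilon}$. Take $j>3/\theta$, fix $y$, and put $r=(\ln M)^4$. The vector

$$v(t)=\Delta(y+(\ln t)\mathbf 1_0)-\Delta(y)$$

is a polynomial in $t$, obtained by integrating $g$ over the density at the origin. Where $\chi\ne0$, and for complex $|t|\le r$, the arguments of $g$ have modulus at most $re^{O(b)}\le\exp(\beta^{3/4})$. Lemma 1, applied to $M^{\theta/3}g$, shows that $|v(t)|\le M^{-\theta/3+o(1)}$ on this whole disc.

Now evaluate (11) at $y+(\ln t)\mathbf 1_0$, and replace $\Psi(\Delta(y)+v(t))$ by its Taylor polynomial of degree $j-1$ in $v(t)$. This yields a polynomial $q_M(t)$. By (iii),

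$$\sup_{|t|\le r}|q_M(t)|\le C\sqrt M,\qquad\sup_{1\le t\le r}\big|q_M(t)-\tilde G_M(y+(\ln t)\mathbf 1_0)\big|\to0.$$

By (10), $\ln|q_M(t)|\le C+C\ln^2t$ on $[1,r]$. The function ${\rm Re}\,(1-t)^{1/4}$ is harmonic off $[1,\infty)$, and is at least $|1-t|^{1/4}/\sqrt2$. Since $r^{1/4}=\ln M$, the inequality

$$\ln|q_M(t)|\le C+C\,{\rm Re}\,(1-t)^{1/4}$$

holds on the boundary of the disc $|t|<r$ slit along $[1,r]$. By the maximum principle it holds inside.

Montel's theorem now shows that $t\mapsto G(y+(\ln t)\mathbf 1_0)$, for $t\ge1$, is the restriction of an entire function. Hence

$$G(y+2\pi i\mathbf 1_0)=G(y),\qquad\int_0^{2\pi}G(y+i\varphi\mathbf 1_0)\,e^{ik\varphi}d\varphi=0\quad(k=1,2,\dots).\tag{13}$$

These identities are analytic in $y$, so they extend from real, finitely supported $y$ to all of $\ell^1$. By translation invariance they hold at every cell.

### 4.4 Identification with the hierarchy

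By (12), $\partial G/\partial y_x$ depends only on the cells of $x+B$. By (13) it has an absolutely convergent expansion

$$\frac{\partial G}{\partial y_x}=\sum_{\mathbf n}n_x\,c^{(x)}_{\mathbf n}e^{\mathbf n\cdot y}$$

over multiindices supported in $x+B$. Equality of mixed derivatives shows that $c_{\mathbf n}^{(x)}$ takes the same value $c_{\mathbf n}$ for all $x$ in the support of $\mathbf n$. It also shows that $c_{\mathbf n}=0$ unless $\mathbf n$ has range at most $R$. The coefficients are real and translation invariant, and they decay faster than any exponential in $|\mathbf n|$.

Let $\mathcal N$ contain one representative, with $n_0\ge1$, of each translation class of range at most $R$. Then

$$G(y)=\sum_{\mathbf n\in\mathcal N}c_{\mathbf n}\sum_x\big(e^{y\cdot\tau_x\mathbf n}-1\big),\tag{14}$$

since both sides vanish at zero and have the same partial derivatives.

It remains to prove that the corresponding series of monomials converges in $\mathcal H$. For $\varphi\in[-\pi,\pi]^B$, put

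$$h_{\mathbf n}^\varphi=e^{-\sigma_{\mathbf n}^2/2}\,e_{\xi\mathbf n+i\varphi}.$$

In formula (6) for the product of $h^\varphi_{\mathbf n}$ and $h^\varphi_{\mathbf m}$, we have ${\rm Re}\,w_x=\mathbf n^T\xi\,\tau_x\mathbf m+O(1)$ and $\sum_x|w_x|\le C|\mathbf n||\mathbf m|$. We use $|e^w-1|\le\min(1,|w|)(1+e^{{\rm Re}\,w})$, together with

$$\sigma_{\mathbf n}^2+\sigma_{\mathbf m}^2-2\,\mathbf n^T\xi\,\tau_x\mathbf m\ge\lambda|\mathbf n-\tau_x\mathbf m|_2^2 .$$

The supports of $\mathbf n$ and $\tau_x\mathbf m$ are disjoint when $|x|_\infty>2R$. Therefore

$$|\langle h^\varphi_{\mathbf n},h^\varphi_{\mathbf m}\rangle|\le C\sum_{|x|_\infty\le2R}e^{-\lambda|\mathbf n-\tau_x\mathbf m|_2^2/2}+C|\mathbf n||\mathbf m|\,e^{-\lambda(|\mathbf n|_2^2+|\mathbf m|_2^2)/2}.$$

The row sums are bounded uniformly in $\mathbf n$ and $\varphi$. By the Schur test, the Gram matrices are uniformly bounded on $\ell^2(\mathcal N)$. In particular, $\sum_{\mathbf n}|\langle h^\varphi_{\mathbf n},u\rangle|^2\le C$.

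A multiindex of range at most $R$ that agrees with $\mathbf n\in\mathcal N$ on $B$ is equal to $\mathbf n$. Taking a Fourier coefficient of (14) at $y=\xi\mathbf n+i\varphi$ thus gives

$$c_{\mathbf n}e^{\sigma_{\mathbf n}^2/2}=\int e^{-i\mathbf n\cdot\varphi}\,\langle h^\varphi_{\mathbf n},u\rangle\,\frac{d\varphi}{(2\pi)^{|B|}} .$$

By the Cauchy–Schwarz inequality, $\sum_{\mathbf n}c_{\mathbf n}^2e^{\sigma_{\mathbf n}^2}<\infty$. The Gram bound at $\varphi=0$ then shows that $\sum_{\mathbf n}c_{\mathbf n}e_{\xi\mathbf n}$ converges in $\mathcal H$. Its response is (14), so its sum is $u$. We have proved that $u\in\mathcal P_R$.

### 4.5 The information content

We can now finish the proof of (a). Since $N\to\infty$, equation (4) gives $\liminf I_M/M\ge f_R$.

For the converse, fix $0<\delta<1$. Choose a real finite combination $p$ of the $e_{\xi\mathbf n}$, $\mathbf n\in\mathcal N$, and a real exponential sum $h$, such that

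$$\|p-\Pi_Rs\|\le\delta,\qquad\|h-(s-\Pi_Rs)\|\le\delta .$$

The norm $\|E(Z(h)\mid T)\|_1$ is the supremum of $E(Z(h)\psi(T))$ over the functions $\psi$ of Lemma 2. For any sequence of such functions, every subsequential limit of this expectation is of the form $\langle h,u\rangle$, with $u\in\mathcal P_R$ and $\|u\|\le1$. It is therefore at most $\delta$, so that

$$\limsup_{M\to\infty}\|E(Z(h)\mid T)\|_1\le\delta .$$

By (7), the $L^4$ norm of this conditional expectation is asymptotically bounded, independently of $\delta$. Interpolation bounds its $L^2$ norm by $C\delta^{1/3}+o(1)$. With (8) and (9), we obtain

$$\limsup_{M\to\infty}\sqrt{I_M/M}\le\|p\|+\|s-p-h\|+C\delta^{1/3}\le\sqrt{f_R}+3\delta+C\delta^{1/3}.$$

Letting $\delta\to0$ completes the proof of the theorem. ∎

## 5. Summary and conclusion

We have determined the exact Fisher information in the measured correlation functions of fixed range, for lattice lognormal fields satisfying (1), at growing orders on either side of a critical order $N_c$.

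Below $N_c$, the loss computed from the ensemble covariance is real. It persists far beyond the orders at which the estimators are Gaussian, and even their exact likelihood does not reduce it. In this regime, simulation-based inference on these correlators has no additional information per cell to draw on.

Above $N_c$, the loss disappears as the range grows. A linear combination of measured correlators then follows the score function with high probability. The ensemble formula misses this combination because it weighs configurations that do not occur in the survey. The relevant cutoff is the largest value reached by the least fluctuating product of densities, and $N_c$ is its square root to leading order in the logarithm.

The result has limits. We have not described the window $N=N_c^{1+o(1)}$. For $\xi\ge0$ and density fluctuations of unit variance, equation (5) gives $N_c\approx9$ at $M=10^6$ and $N_c\approx15$ at $M=10^9$, but these numbers are only indicative. The recovery in section 3 relies on cancellations between very large terms, and we have not included shot noise or finite numerical precision. The continuum limit, spectra with zeros, and ranges that grow with the survey are also not covered by the theorem.

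## Appendix A. Derivation of Lemma 1

Polynomials are controlled here through plurisubharmonic (psh) functions, as in Siciak (1962). The limiting argument is of the type used by Zalcman (1975). We use four standard facts of potential theory (see, for instance, Hörmander 1994).

1. For a locally uniformly bounded sequence of psh functions, the upper semicontinuous regularization of the upper limit is psh.
2. If that upper limit is at most zero, so is the upper limit of the suprema over any compact set (Hartogs' lemma).
3. A psh function bounded above on a complex affine space is constant.
4. Let $v$ be subharmonic in a horizontal strip of width less than $\pi$, with boundary values at most zero and $v(\zeta)\le e^{|{\rm Re}\,\zeta|}$. Then $v\le0$ (Phragmén–Lindelöf).

Suppose that the lemma fails for a sequence of polynomials with $\beta\to\infty$. Put

$$V(w)=\max\big(0,\ln|g(e^w)|\big),\qquad m(y)=\max_{\varphi\in\mathbb R^B}V(y+i\varphi).$$

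The function $V$ is continuous, psh and $2\pi i\mathbb Z^B$-periodic. It vanishes at the real points of the ellipsoid $\|y\|_B\le\beta$. By the maximum principle on polydiscs, $m$ is non-decreasing in each coordinate.

Since $|g|\le1$ on $[1,2]^B$, the growth bound given by Chebyshev polynomials in each variable yields $m\le C\beta e^{\gamma\beta}$ on the ellipsoid. Failure of the lemma means that $m>1$ at the point $\beta^{3/4}(1,\dots,1)$.

Choose $\gamma<\gamma'<\sigma_*/2$ and set

$$\omega(y)=\gamma'\sqrt{\beta+\|y\|_B^2}.$$

Let $y_\beta$ maximize $me^{-\omega}$ over the ellipsoid. The two bounds on $m$ imply

$$e^{-C\beta^{3/4}}\le C\beta\exp\big(\gamma\beta-\gamma'\|y_\beta\|_B\big).$$

Thus $\|y_\beta\|_B\le(\gamma/\gamma'+o(1))\beta$, and the distance from $y_\beta$ to the boundary tends to infinity.

The vector $a_\beta=\nabla\omega(y_\beta)$ satisfies $a_\beta^T\xi_Ba_\beta\le\gamma'^2$. Its components are non-negative, for otherwise raising one coordinate of $y_\beta$ would increase $me^{-\omega}$. Pass to a subsequence along which $a_\beta\to a$. The Hessian of $\omega$ is $O(\beta^{-1/2})$. Hence, locally uniformly in $w\in\mathbb C^B$,

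$$V_\beta(w):=\frac{V(y_\beta+w)}{m(y_\beta)}\le\exp\big(a\cdot{\rm Re}\,w+o(1)\big).$$

Let $U$ be the regularized upper limit of the $V_\beta$. It is psh and periodic, and $0\le U\le e^{a\cdot{\rm Re}\,w}$. Since $\max_\varphi V_\beta(i\varphi)=1$, Hartogs' lemma shows that $U$ is not identically zero.

Next, $U$ vanishes on $\mathbb R^B$. Indeed, for real $y$ in a bounded set and a real unit vector $\varphi$, the function $\zeta\mapsto V_\beta(y+\zeta\varphi)$ is subharmonic and uniformly bounded on the unit disc. It is zero on the real diameter. Comparison with the harmonic measure of a half-disc gives $V_\beta(y+it\varphi)\le C|t|$. This bound survives the limit and the regularization.

If $a=0$, then $U$ is bounded, hence constant, hence zero, which is a contradiction. If $a\ne0$, then $U$ is bounded, hence constant, on each complex hyperplane $a\cdot w={\rm const}$. Thus $U(w)=v(a\cdot w)$, where $v$ is subharmonic on $\mathbb C$ and $0\le v(\zeta)\le e^{{\rm Re}\,\zeta}$. By periodicity, $v$ vanishes on the lines ${\rm Im}\,\zeta\in2\pi\Gamma$, where $\Gamma$ is the additive group $a\cdot\mathbb Z^B$.

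This group contains a number $c\in(0,\frac12)$. Otherwise $\Gamma=c'\mathbb Z$ with $c'\ge\frac12$. Then $a=c'\mathbf n$ for a non-zero multiindex $\mathbf n$, so that $\gamma'\ge c'\sigma_{\mathbf n}\ge\sigma_*/2$, contrary to the choice of $\gamma'$.

The lines ${\rm Im}\,\zeta\in2\pi c\mathbb Z$ cut the plane into strips of width less than $\pi$. By the Phragmén–Lindelöf principle, $v=0$ in each of them. Thus $U=0$, a contradiction. ∎

## Appendix B. Derivation of Lemma 2

We split smooth independent components off the law of the field, and integrate by parts in them. For sums of independent variables this is a known technique (see Bally & Caramellino 2016).

### B.1 Integration by parts

Let $\gamma_1,\dots,\gamma_n$ be smooth curves from $[-1,1]$ to a Euclidean space, and put $c_i^2=\sup(|\gamma_i'|^2+|\gamma_i''|^2)$. Suppose that

$$\sum_i\gamma_i'(0)\gamma_i'(0)^T\ge I,\qquad\sum_ic_i^2\le H.\tag{15}$$

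Note that $H\ge1$. Let the $\eta_i$ be independent, with density $\cos^2(\pi\eta/2)$ on $[-1,1]$. Put $\delta=1/(2\sqrt H)$ and $X=\sum_i\gamma_i(\delta\eta_i)$. We claim that for every bounded smooth $\psi$,

$$|E\,\partial_v\psi(X)|\le CH^{3/2}|v|\sup|\psi|,\tag{16}$$

with an absolute constant $C$.

Put $a_i=\gamma_i'(\delta\eta_i)$ and $\Gamma=\sum_ia_ia_i^T$. Since $|a_i-\gamma_i'(0)|\le\delta c_i$, we have $\Gamma\ge I/4$. The functions $k_i=\delta^{-1}a_i^T\Gamma^{-1}v$ satisfy $\sum_ik_i\,\partial X/\partial\eta_i=v$. Writing $\partial_l=\partial/\partial\eta_l$, we have

$$|k_i|\le4c_i|v|/\delta,\qquad|\partial_lk_i|\le\big(4c_i1_{i=l}+32c_ic_l^2\big)|v| .$$

The density of $\eta_i$ vanishes at $\pm1$. Integration by parts therefore gives

$$E\,\partial_v\psi(X)=E\Big(\psi(X)\sum_iD_i\Big),\qquad D_i=\pi\tan(\pi\eta_i/2)\,k_i-\partial_ik_i .$$

As $E\tan^2(\pi\eta_i/2)=1$, we have $\sum_iED_i^2\le CH^3|v|^2$. For $i\ne l$, two more integrations by parts give $E(D_iD_l)=E(\partial_lk_i\,\partial_ik_l)$, which is at most $Cc_i^3c_l^3|v|^2$ in modulus. Hence $E(\sum_iD_i)^2\le CH^3|v|^2$, and (16) follows.

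### B.2 Independent blocks

Choose $\kappa>0$ such that $(1+\kappa)^2(1-\theta)<1-0.9\,\theta$.

A vector $y\in\mathbb R^B$ has the extension $\tilde y=\xi\,\xi_B^{-1}y$ to $\mathbb Z^d$, for which $\tilde y^TJ\tilde y=\|y\|_B^2$. By truncating it, we find a fixed cube $B'\supset B$ such that every $y\in\mathbb R^B$ has an extension supported in $B'$ with $J$-form at most $(1+\kappa)\|y\|_B^2$. The ellipsoid

$$\mathcal K=\big\{y\in\mathbb R^{B'}:\ y^TJy\le2(1+\kappa)(1-\theta)\ln M\big\}$$

then projects onto a set containing the ellipsoid of (ii).

Place translates of $B'$, called blocks, at a large fixed distance from each other and from $A$. There is room for at least $cM$ of them, for some $c>0$. Since $J$ is summable and $J\ge1/\Lambda$, the distance can be chosen so that, for large $M$,

$$y^TJy\le(1+\kappa)\sum_iy_i^TJ_{B'}\,y_i$$

for every vector $y$ on the periodic lattice with parts $y_i$ on the blocks and zero elsewhere. Here $J_{B'}$ is the restriction of $J$ to $B'$.

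Let $W$ vanish off the blocks. On the blocks, let it consist of independent centred Gaussian vectors with inverse covariance $(1+\kappa)J_{B'}$. The formula $z^T\xi z=\max_y(2z\cdot y-y^TJy)$ shows that ${\rm Cov}\,W\le\xi$. We may therefore write $Y=Y'+W$, with $Y'$ centred Gaussian and independent of $W$. Given $Y'$, the blocks are independent, and the field on $A$ is known.

Call a block *good* if $|Y'_x|\le(\ln M)^{1/4}$ throughout it. Except with exponentially small probability, $\sum_x(Y'_x)^2\le2\Lambda M$, and then at least half of the blocks are good. For a good block, the conditional density of $Y$ within unit distance of $\mathcal K$ is at least

$$M^{-(1+\kappa)^2(1-\theta)-o(1)}\ge M^{-1+0.9\theta}.$$

Now consider the following law for a block. Draw $y$ uniformly from $\mathcal K$, set $\rho=e^y$, and multiply the central density by $1+N^{-2}\delta\eta$. Here $\eta$ is an independent variable as in B.1, and the number $\delta\le1/2$ is fixed below. In log-density coordinates this law is supported within unit distance of $\mathcal K$, and its density is at most one for large $M$.

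We can thus generate each good block by drawing from this law with probability $M^{-1+0.9\theta}$, and from a residual law otherwise. In the first case we call the block *active*. Put $n=\lceil M^{0.8\theta}\rceil$. Except with a probability smaller than any power of $M$, there are at least $jn$ active blocks. We divide the first $jn$ of them into $j$ groups of size $n$.

Let $\mathcal G$ be generated by all the variables of this construction, except the $\eta_i$ of these $jn$ blocks. Property (i) holds. No monomial of $T$ contains the centres of two blocks. Therefore

$$T=T_0+\sum_i\gamma_i(\delta\eta_i),$$

where $T_0$ is $\mathcal G$-measurable, and $\gamma_i(t)\in\mathcal V$ is the change in $T$ caused by multiplying the central density of block $i$ by $1+N^{-2}t$. In terms of the vector $y$ of that block,

$$\gamma_i'(0)=N^{-2}e^{y_0}g(e^y).$$

### B.3 The norm

Choose the Euclidean structure on $\mathcal V$ for which $E\,\gamma_i'(0)\gamma_i'(0)^T=(2/n)I$, with $y$ uniform on $\mathcal K$. This is possible because a non-zero polynomial cannot vanish on an open set. The dimension of $\mathcal V$ is at most $(N+1)^{|B|}=M^{o(1)}$.

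For large $M$, every $y\in\mathcal K$ belongs to a closed unit ball contained in $\mathcal K$. Hence the set $\{z:y+\ln(1+z)\in\mathcal K\}$ contains a closed ball of fixed small radius that includes $z=0$. On such a ball, Markov's inequality bounds the gradient of a polynomial of degree at most $N$ by $CN^2$ times its supremum.

This has two consequences. First, the supremum on the ball is at most $CN^C$ times the $L^2$ norm on the ball. Second, by iteration and Taylor's formula, the supremum grows by at most a constant factor within complex distance $2N^{-2}$ of the ball.

We apply these facts to each coordinate of the polynomial $N^{-2}\rho_0\,g(\rho)$, with $\rho=e^y(1+z)$. On $\mathcal K$ we have $e^{\pm y_0}\le M^{o(1)}$, and the volume of $\mathcal K$ is $M^{o(1)}$. Using Cauchy's estimate for $\gamma_i''$, we obtain the deterministic bounds

$$\sup_{[-1,1]}|\gamma_i'|,\quad\sup_{[-1,1]}|\gamma_i''|,\quad\sup_{y\in\mathcal K}|g(e^y)|\ \le\ M^{o(1)}n^{-1/2}.\tag{17}$$

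Each group thus satisfies the second condition of (15), with a deterministic $H=M^{o(1)}$. Neither the norm nor $H$ depends on $\delta$, so we may now set $\delta=1/(2\sqrt H)$.

The vectors $y$ of the selected blocks are independent. By (17) and Hoeffding's inequality, applied entry by entry, each group also satisfies the first condition of (15), except with a probability smaller than any power of $M$. Let $\Omega$ be the event that there are enough active blocks and that all $j$ groups satisfy (15). It belongs to $\mathcal G$, and its probability is at least $1-1/M$ for large $M$.

On $\Omega$ the groups are conditionally independent, and by (16) each of them absorbs one derivative of $\psi$. Therefore

$$|\partial_{v_1}\cdots\partial_{v_i}\Psi|\le\prod_{l\le i}CH^{3/2}|v_l|\qquad(i\le j).$$

Multiplying the norm by $CH^{3/2}$ gives (iii). In the new norm, (17) gives $|g(e^y)|\le M^{-0.4\theta+o(1)}\le M^{-\theta/3}$ on $\mathcal K$, which is (ii). ∎
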